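# The exact minimax power for testing the significance of principal component regression when $p/n\to\infty$, outside the critical window

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether a response is correlated with the population principal components of a Gaussian design. The covariance is spiked, the number of spikes has a fixed known bound, and $p/n\to\infty$ at any rate. All variances are unknown, and the coefficients orthogonal to the principal components are arbitrary. We find the exact asymptotic minimax power at every spike strength outside a window of relative width $n^{-1/3}$ around the spectral threshold. Above the threshold it is attained by regression on the leading sample components. Below it, it is attained by an explicit weighted sum over the remaining components, tuned to the smallest spike and effect size of interest. Both tests have asymptotic level $\alpha$ uniformly over the null hypothesis. We also show that an earlier generalized likelihood ratio test keeps its level for all nuisance coefficients when $p=o(n^2)$, loses it when $p/n^2\to\infty$, and is not rate optimal.

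*Keywords:* principal component regression, spiked covariance, minimax testing, high dimension.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent $N_p(\mu_X,\Sigma_X)$ vectors, put $X=(X_1,\dots,X_n)$, and let
$$y=\beta_0\mathbf 1_n+X^T\beta+\epsilon,\tag{1}$$
where $\epsilon\sim N(0,\sigma^2I_n)$ is independent of $X$ and $\sigma>0$. The eigenvalues of $\Sigma_X$ are $\lambda_1\ge\dots\ge\lambda_r>\lambda_{r+1}=\dots=\lambda_p=\lambda>0$, where $0\le r\le k$. The first $r$ eigenvectors form $P_1$ and the others form $P_2$. Principal component regression (PCR) has nothing to explain under
$$H:\quad r=0\ \text{ or }\ P_1^T\beta=0.$$
Let $R^2=\operatorname{Var}(X_1^TP_1P_1^T\beta)/\operatorname{Var}(y_1)$ be the share of variance explained by the principal components. We consider the alternatives
$$K(\theta,\Delta):\quad 1\le r\le k,\qquad \lambda_r\ge(1+\theta)\lambda,\qquad R^2\ge\Delta .$$

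The manuscript [1] posed the problem of testing $H$ and derived a generalized likelihood ratio test (GLRT) by the method of [2]. Its level is established there for $p/n\to\infty$ under three restrictions:

1. The spikes have a common order, larger than $\sqrt p$.
2. $p=o(n^2)$, if there are spikes or if $\lambda$ is estimated.
3. $\|P_2^T\beta\|^2$ or its reciprocal is $o(n/p)$.

Its power is computed only on average over a normal prior on $\beta$.

Other work treats neighbouring questions. Sample eigenvectors become informative at the threshold $\theta=\sqrt{p/n}$ [3, 4]. Inference with weak factors is developed above this threshold in [5, 6]. For proportional $n$ and $p$, [7] tests alignment of $\beta$ with *sample* eigenvectors and [8] computes the risk of PCR. The power envelope for detecting a subcritical spike, without a response, is found in [9]. Moment estimators of $\beta^T\Sigma_X^j\beta$ [10, 11] are precursors of our statistic below the threshold.

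In this paper we remove all three restrictions and replace the average power by the exact minimax power, for spikes outside the critical window. We know of no earlier result of this kind for $H$.

The proofs use the finite rank resolvent identity and contour integrals as in [12, 13], and the loop equation argument of [14]. One lower bound replaces a spherical prior by a Gaussian one, an idea going back to the spherical model [15].

## 2. New Test

Put $N=n-1$. Let the columns of $W$ be an orthonormal basis of $\mathbf 1_n^\perp$, and set $\tilde X=XW$, $\tilde y=W^Ty$. Let $G=\tilde X^T\tilde X$ have eigenvalues $\ell_1\ge\dots\ge\ell_N$ and orthonormal eigenvectors $v_1,\dots,v_N$. From now on $y_a=v_a^T\tilde y$, and $\hat v=\|\tilde y\|^2/N$. The statistic of [1] is $T=\|\tilde y\|^2/(\tilde y^TG^{-1}\tilde y)$. Define
$$c=\sqrt{N/p},\qquad t=c\theta,\qquad \delta=\min(1,|t-1|),$$
so that the threshold is $t=1$.

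Our first statistic is
$$T_1=\hat v^{-1}\sum_{a\le k}y_a^2 .$$
It is an increasing function of the $F$ statistic for PCR with $k$ components.

For $t<1$ we use the other components. Let
$$\hat\lambda=\frac{\sum_{a>k}\ell_a}{p(N-k)},\qquad \hat x_a=\frac{\ell_a/\hat\lambda-N-p}{\sqrt{Np}},\qquad g_t(x)=\frac{(x+c)(x-t)-1}{1-tx+t^2},$$
$$b_1=\{\Delta(t+c)-c\}_+,\qquad b_2=\Delta t(t+c),\qquad b^2=b_1^2+\frac{b_2^2}{1-t^2},$$
and
$$T_2=\frac{1}{b\,\hat v\sqrt{2N}}\sum_{a>k}\{b_1\hat x_a+b_2g_t(\hat x_a)\}\,y_a^2 .$$

The motivation is as follows. Under $H$, the mean of $y_a^2/\hat v$ is approximately affine in $\hat x_a$, with an unknown slope in $[0,c]$ caused by $P_2^T\beta$. A correlated subcritical spike contributes a slope $\Delta(t+c)$ and a curved term $b_2g_t$. The weights retain the part that $H$ cannot imitate.

Let $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$, and let $\chi^2_{k,1-\alpha}$ be the corresponding $\chi^2_k$ quantile. The test $\phi$ rejects when
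$$\begin{cases}T_1>\chi^2_{k,1-\alpha},& t>1,\\ T_2>z_{1-\alpha}\ \text{ or }\ T_1>(N\delta^3)^{1/4},& t<1.\end{cases}$$

## 3. Main Results

**Assumption 1.** Model (1) holds with $r\le k$, where $k\ge1$ is fixed and known. Also $n\to\infty$ and $p/n\to\infty$.

**Assumption 2.** The sequences $\theta>0$ and $\Delta\in(0,1)$ are such that $N^{1/3}|t-1|\to\infty$.

All model parameters may vary with $n$, and the suprema and infima below range over all of them. Assumption 2 allows $t\to0$, $t\to1$ and $t\to\infty$. It places no restriction on the spikes under $H$. Fix $\alpha\in(0,1)$.

**Theorem 1.** *Under Assumption 1, $T_1$ converges in law to $\chi^2_k$ uniformly over $H$. Under Assumptions 1 and 2, $\limsup\sup_H E\phi\le\alpha$.*

Write $\chi_k^2(h)$ for a chi-square variable with noncentrality $h$, and define
$$\pi_n=\begin{cases}\Pr\Big\{\chi^2_k\Big(N\Delta\big(1-\tfrac{p}{N\theta^2}\big)\Big)>\chi^2_{k,1-\alpha}\Big\},&t>1,\\[4pt] \Phi(L-z_{1-\alpha}),&t<1,\end{cases}$$
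where $L\ge0$ is given by
$$L^2=\frac{Nb^2}{2}=\frac{N^2}{2p}\left[\{\Delta(1+\theta)-1\}_+^2+\frac{N\Delta^2\theta^2(1+\theta)^2}{p-N\theta^2}\right].$$

**Theorem 2 (exact minimax power).** *Suppose Assumptions 1 and 2 hold.*

*(a) $\inf_{K(\theta,\Delta)}E\phi=\pi_n+o(1)$.*

*(b) Every sequence of tests $\psi$ with $\limsup\sup_HE\psi\le\alpha$ satisfies $\inf_{K(\theta,\Delta)}E\psi\le\pi_n+o(1)$.*

**Remark 1.** The spikes allowed in [1] have $t\to\infty$. For $r=k$, the power $\pi_n$ is then asymptotically that of the $F$ test that observes the population components. The endogeneity that led [1] to set the $F$ test aside is therefore harmless when $p/n\to\infty$.

**Remark 2.** The two terms of $L^2$ give different behaviour for weak spikes. If $p=o(n^2)$ and $\theta=o(p/n^{3/2})$, then $\pi_n\to\alpha$ when $\limsup\Delta(1+\theta)<1$, and $\pi_n\to1$ when $\liminf\Delta(1+\theta)>1$. The jump occurs where nuisance coefficients imitating the signal would use up all the variance of the response.

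**Remark 3.** For $t<1$ the optimal weights depend on $(\theta,\Delta)$, and we do not claim adaptation to these values. We also do not determine the exact power when $t=1+O(N^{-1/3})$ or when $p/n$ is bounded.

The last theorem concerns the GLRT of [1], which rejects when $T\ge\lambda(p+z_{1-\alpha}\sqrt{2p})$.

**Theorem 3.** *(a) If $r=0$ and $n<p$, then $T/\lambda$ is stochastically at most $\chi^2_p$, for all $\beta$ and $\sigma$.*

*(b) Suppose Assumption 1 holds. If $p=o(n^2)$, the GLRT has asymptotic level $\alpha$ uniformly over $H$. If $p/n^2\to\infty$, its rejection probability tends to one along every sequence in $H$ with $\lambda_1/(\lambda\sqrt p)\to\infty$.*

*(c) Suppose Assumption 1 holds, $p=o(n^2)$, $r=1$, $P_2^T\beta=0$ and $R^2=o(n/p)$. Then the power of the GLRT tends to zero.*

**Remark 4.** Part (b) removes the condition on $\beta$ from the level statements in Theorems 1 and 2 of [1]. For the spikes allowed there and $p=o(n^2)$, throughout the range $1/n\ll R^2\ll n/p$ there are alternatives against which the GLRT has power tending to zero while $T_1$ has power tending to one.

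## 4. Appendix

We drop tildes and, by scaling, take $\lambda=1$ and response variance one. Uniform statements are proved along arbitrary parameter sequences. We pass to subsequences so that $r$ is constant and the finitely many ratios we consider have limits in $[-\infty,\infty]$. Constants $C$ may depend on the subsequence. Matrix norms are operator norms unless marked $F$.

Let $u_1,\dots,u_r$ be the columns of $P_1$. Let $u_0$ be a unit vector in the range of $P_2$, parallel to $P_2P_2^T\beta$. Put
$$f_{-1}=\epsilon/\sigma,\qquad f_0=X^Tu_0,\qquad f_j=X^Tu_j/\sqrt{\lambda_j},$$
$$t_{-1}=-c,\qquad t_0=0,\qquad t_j=c(\lambda_j-1)\quad(1\le j\le r).$$
The matrix $F=(f_{-1},\dots,f_r)$ has independent standard normal entries. Moreover $y=F\kappa$, where $\|\kappa\|=1$ and $R^2=\sum_{j\ge1}\kappa_j^2$. We have
$$A:=\frac{G-(N+p)I}{\sqrt{Np}}=A_0+\frac1NF\Lambda F^T,\qquad \Lambda=\operatorname{diag}(t_j+c),$$
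with $A_0$ independent of $F$. The eigenvalues of $A$ are $x_1\ge\dots\ge x_N$.

Define $A_*$ like $A$, from the white Wishart matrix $G_*=X^T\Sigma_X^{-1}X$. Then $A_0\preceq A_*\preceq A$, and the two differences have ranks at most $k+1$ and $k$. In particular $x_{k+1}\le\lambda_{\max}(A_*)$.

### 4.1. Lemmas

**Lemma 1.** *We have $\lambda_{\max}(A_*)\le2+O_P(N^{-2/3})$ and $\lambda_{\min}(A_0)\ge-2-o_P(1)$. The spectral distribution of $A_0$ converges to the semicircle law on $[-2,2]$. Also $\max_{a>k}|\hat x_a-x_a|=O_P(1/N)$.*

*Proof.* Theorem 2 of [16] gives, for $0<s\le c$,
$$\Pr\{\lambda_{\max}(G_*)\ge(\sqrt p+\sqrt N)^2(1+s)\}\le C\exp(-p^{3/4}N^{1/4}s^{3/2}/C).$$
Take $s$ to be a large multiple of $cN^{-2/3}$. The smallest singular value of a standard normal $q\times N$ matrix is at least $\sqrt q-\sqrt N-s$ with probability at least $1-e^{-s^2/2}$ [17]. This gives the second claim. The third follows from the semicircle law for $A_*$ when $N/p\to0$ [18], and interlacing.

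Interlacing also gives
$$\Big|\sum_{a>k}(\ell_a-p)-\operatorname{tr}(G_*-pI)\Big|\le k\|G_*-pI\|=O_P(\sqrt{Np}).$$
Since $\operatorname{tr}G_*\sim\chi^2_{Np}$, we get $\hat\lambda=1+O_P((Np)^{-1/2})$. The last claim follows. ∎

The map $\zeta=w+1/w$ sends $\{|w|>1\}$ conformally onto $\mathbb C\setminus[-2,2]$. Call a set $\mathcal W$ *admissible at scale $d$* in either of two cases:

- $d=1$, and $\mathcal W$ is a fixed compact subset of $\{|w|>1\}$.
- $d\to0$, $Nd^3\to\infty$, and $\mathcal W=1+d\mathcal K$ for a fixed compact subset $\mathcal K$ of the open right half-plane.

By Lemma 1, the distance from $\zeta(\mathcal W)$ to the spectra of $A_0$ and $A_*$ is at least $d^2/C$ with probability tending to one. Put
$$\mathcal R=(A_0-\zeta)^{-1},\qquad m=\frac{\operatorname{tr}\mathcal R}{N},\qquad M=\frac{F^T\mathcal RF}{N},\qquad \mathcal E=M^{-1}+(w+c)I.$$

**Lemma 2.** *Uniformly on an admissible set,*
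$$m=-\frac1{w+c}+O_P\Big(\frac1{Nd^2}\Big),\qquad \|\mathcal R\|_F^2=O_P\Big(\frac Nd\Big),\qquad \|M-mI\|=O_P((Nd)^{-1/2}).$$
*The first two bounds also hold for $A_*$. Moreover $\|\mathcal E\|=O_P(|w|(Nd)^{-1/2})$. This last bound holds with $d=1$ uniformly on $\{|w|\ge\varrho\}$, for any fixed $\varrho>1$.*

*Proof.* Let $x_a^*$ be the eigenvalues of $A_*$, let $m_*=N^{-1}\sum_a(x_a^*-\zeta)^{-1}$, and suppose $\eta=\operatorname{Im}\zeta>0$. Consider the polynomial
$$\Psi(m)=\{1+(w+c)m\}\{1+(w^{-1}+c)m\}.$$
Its leading coefficient $a_0$ tends to one. Its roots $m_1=-1/(w+c)$ and $m_2$ satisfy $\operatorname{Im}m_1>0>\operatorname{Im}m_2$ and $|m_1-m_2|\asymp d$.

The eigenvalues of $G_*$ have density proportional to $\prod_{a<a'}|\ell_a-\ell_{a'}|\prod_a\ell_a^{(p-N-1)/2}e^{-\ell_a/2}$. Integrate by parts with the vector field $\ell_a/(\ell_a-z)$, where $z=N+p+\sqrt{Np}\,\zeta$. Writing $\Psi=\Psi(m_*)$, we obtain
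$$E\big[\overline\Psi\,(N\Psi+a_0m_*'+cm_*)\big]=-\frac2{N^2}E\Big[\overline{\Psi'(m_*)}\sum_a\Big(c+\frac{a_0}{x_a^*-\zeta}\Big)\frac1{(x_a^*-\bar\zeta)^2}\Big].$$
Put $Y=d+|\Psi|^{1/2}$. Then $\operatorname{Im}m_*+|\Psi'(m_*)|\le CY$. Also $N^{-1}\sum_a|x_a^*-\zeta|^{-2}=\operatorname{Im}m_*/\eta$, and this quantity bounds both $|m_*'|$ and $|m_*|^2$. Hence
$$E|\Psi|^2\le\frac{C\,E[|\Psi|Y]}{N\eta}+\frac{C\,EY^2}{(N\eta)^2}.$$
Young's inequality gives $E|\Psi|^2\le C(d^2+E|\Psi|)/(N\eta)^2$. Therefore $E|\Psi|\le C(Nd)^{-1}(d^2/\eta)^2$.

Away from the spectrum $|\Psi|^{1/4}$ is subharmonic, and $|\eta|^{-1/2}$ is locally integrable. The mean value inequality on a slightly larger admissible set gives $\sup_{\mathcal W}|\Psi|=O_P(1/(Nd))=o_P(d^2)$.

We may enlarge $\mathcal W$ so that it is connected and contains a point $w_1$ with $\operatorname{Im}w_1\asymp d$. At $w_1$ we have $|m_*-m_2|\ge d/C$. By continuity $m_*$ stays near $m_1$ on $\mathcal W$, so $m_*-m_1=O_P(1/(Nd^2))$. Interlacing transfers this to $m$.

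Comparison with $\zeta_1=\zeta(w_1)$ gives
$$\|\mathcal R\|_F^2\le C\,N\operatorname{Im}m(\zeta_1)/\operatorname{Im}\zeta_1=O_P(N/d),$$
and likewise for $A_*$. Given $A_0$, the entries of $M-mI$ are centred with variance at most $2\|\mathcal R\|_F^2/N^2$. Cauchy's formula makes the resulting bound uniform. The bound on $\mathcal E$ follows by inversion. It extends to $|w|\ge\varrho$ by the maximum principle for $(w+c)M+I$, which is analytic at infinity. ∎

With $D=\operatorname{diag}(t_j-w)$, the resolvent identity gives
$$\frac1NF^T(A-\zeta)^{-1}F=(M^{-1}+\Lambda)^{-1}=(D+\mathcal E)^{-1}.\tag{2}$$

**Lemma 3.** *Suppose $N^{1/3}(t_j-1)\to\infty$. Put $d=\min(1,t_j-1)$ and $\mathcal I=\{i:(t_i-1)/(t_j-1)\to1\}$. There is a spectral projection $\Pi$ of $A$ such that, for deterministic $\xi$,*
$$\|\Pi F\xi\|=\Big\{N\sum_{i\in\mathcal I}\xi_i^2(1-t_i^{-2})\Big\}^{1/2}+O_P\Big(\|\xi\|+\frac1d\Big(\sum_{i:\,t_i>1/2}\xi_i^2\Big)^{1/2}\Big).$$
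*With probability tending to one, $\Pi$ involves only eigenvalues above $2+d^2/C$, and these are among the largest $k$. The projections for different classes $\mathcal I$ are orthogonal.*

*Proof.* Take the circle $|w-t_j|=\varepsilon(t_j-1)$, with $\varepsilon$ small. It encloses exactly the $t_i$ with $i\in\mathcal I$, and $\|D^{-1}\|\le C/(t_j-1)$ on it. Let $\Pi$ correspond to the eigenvalues inside its $\zeta$-image, a contour of length $O(d(t_j-1))$. The claims about location follow from Lemma 1.

On the circle $\|D^{-1}\|\|\mathcal E\|=o_P(1)$. Integrate (2), using
$$(D+\mathcal E)^{-1}=D^{-1}-D^{-1}\mathcal ED^{-1}+D^{-1}\mathcal E(D+\mathcal E)^{-1}\mathcal ED^{-1}.$$
The first term contributes $Y^2=N\sum_{\mathcal I}\xi_i^2(1-t_i^{-2})$ to $\|\Pi F\xi\|^2$. Let $\Gamma=t_j^2\max\|D^{-1}\xi\|^2$, the maximum being over the circle. In the second term, entries with both indices outside $\mathcal I$ are analytic inside the circle and integrate to zero. The other entries contribute $O_P(Y\sqrt\Gamma)$. The third term contributes $O_P(\Gamma)$.

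Thus $\|\Pi F\xi\|=Y+O_P(\sqrt\Gamma)$. Finally, $\Gamma\le C(\|\xi\|^2+d^{-2}\sum_{t_i>1/2}\xi_i^2)$. ∎

For $t<1$ put $\zeta_t=t+1/t$ and
$$q_t(x)=\frac{x+c-t}{1-tx+t^2}=x+c+t\,g_t(x).$$
Direct calculation gives
$$q_t(x)=\frac{1+ct}{t^2(\zeta_t-x)}-\frac1t,\qquad g_t(x)=\frac{1+ct}{t^3(\zeta_t-x)}-\frac{x+c+1/t}{t}.\tag{3}$$

**Lemma 4.** *Let $t<1$ and $N\delta^3\to\infty$. Take any $b_1,b_2\ge0$, and put $h(x)=b_1x+b_2g_t(x)$ and $b^2=b_1^2+b_2^2/(1-t^2)$. Uniformly in $b_1,b_2$,*
$$\operatorname{tr}q_t(A_0)=o_P(N\delta),\qquad \|h(A_0)\|_F^2=Nb^2(1+o_P(1)),\qquad \|h(A_0)\|=O_P(b\,\delta^{-3/2}).$$

*Proof.* Suppose first that $\lim t<1$. Then $g_t=\sum_{i\ge2}t^{i-2}\mathsf U_i+O(c)$ on $[-2,2]$. Here $\mathsf U_i$ are the orthonormal Chebyshev polynomials of the semicircle law, with $\mathsf U_1(x)=x$. Lemma 1 gives the claims.

If $t\to1$, use (3) and Lemma 2 at scale $\delta$ around $w=1/t$. This gives the first claim. By Cauchy's estimate it also gives
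$$N^{-1}\operatorname{tr}(\zeta_t-A_0)^{-2}=m'(\zeta_t)=\frac{1+o_P(1)}{1-t^2}.$$
Moreover $N^{-1}\operatorname{tr}A_0g_t(A_0)=O_P(1)$, so the cross term is negligible. The last claim follows from $\|g_t(A_0)\|=O_P(\delta^{-2})$. ∎

### 4.2. Level and power of $T_1$

Let $V=(v_1,\dots,v_k)$ and $s=\sum_{j\ge1}\kappa_jf_j$. The law of $(G,y,s)$ is unchanged if $u_0$ is replaced by $P_2g/\|g\|$, with $g$ an independent standard normal vector. The matrix $G_2=X^TP_2P_2^TX$ satisfies $\|G_2/p-I\|=o_P(1)$. Given $X$, the vector $V^TX^TP_2g$ is $N(0,V^TG_2V)$. We may therefore write
$$V^Ty=V^Ts+\sqrt{1-R^2}\,Z+o_P(1),\tag{4}$$
with $Z\sim N(0,I_k)$ independent of $X$. Also $\hat v\to1$ in probability. Under $H$ we have $s=0$. This proves the first claim of Theorem 1, and the second claim for $t>1$.

Now consider $K(\theta,\Delta)$ with $t>1$. Apply Lemma 3 to $s$ and sum over the classes $\mathcal I$. Since $1-t^{-2}\asymp\delta$,
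$$\|V^Ts\|\ge\{NR^2(1-t^{-2})\}^{1/2}-O_P(R/\delta)=(1-o_P(1))\{NR^2(1-t^{-2})\}^{1/2}.$$
If $NR^2\delta\to\infty$, the power tends to one. Otherwise $R\to0$, and (4) shows that the power is at least $\pi_n-o(1)$.

### 4.3. Level and power below the threshold

Let $t<1$, and define
$$J=\{j\ge1:\lim(t_j-1)/\delta>0\},\qquad B_J=\sum_{j\in J}\kappa_j^2,$$
$$B=\sum_{j\ge1}\kappa_j^2\min(1,t_j)^2,\qquad B_*=\sqrt{\delta/N}+B.$$

#### 4.3.1. Step 1: spikes that produce outliers

Suppose $\kappa_j^2\ge B_*/C$ for some $j\in J$. In Lemma 3 with $\xi=\kappa$, the main term is at least $(N\delta B_*)^{1/2}/C$. The error is $O_P(1+\sqrt B/\delta)$, which is of smaller order. Since $N\delta B_*\ge(N\delta^3)^{1/2}$, the test rejects through $T_1$ with probability tending to one.

We may thus assume $B_J=o(B_*)$, which is automatic under $H$. It remains to study $T_2$ on the event $T_1\le(N\delta^3)^{1/4}$.

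#### 4.3.2. Step 2: expansion of the resolvent

Let $S=y^T(A-\zeta)^{-1}y/N$. On an admissible set on which $\|D^{-1}\|\le C/d$, we claim that uniformly
$$S=\sum_j\frac{\kappa_j^2}{t_j-w}+\frac{y^T\mathcal Ry-\operatorname{tr}\mathcal R}{N}+o_P\Big(\frac1{\sqrt{Nd}}+\frac Bd\Big).\tag{5}$$

Put $\mathcal E_0=M+I/(w+c)$ and $\xi=-(w+c)D^{-1}\kappa$. Then $\|\mathcal E_0\|=O_P((Nd)^{-1/2})=o_P(d)$ and $\mathcal E=-(w+c)^2\mathcal E_0+O(\|\mathcal E_0\|^2)$. By (2),
$$S=\kappa^TD^{-1}\kappa+\xi^T\mathcal E_0\xi+O(\|\xi\|^2\|\mathcal E_0\|^2/d).$$
Since $\xi_j-\kappa_j=\kappa_j(t_j+c)/(w-t_j)$, we have $\|\xi-\kappa\|^2\le C(c^2+B/d^2)$. The last two terms of the display therefore sum to $\kappa^T\mathcal E_0\kappa$, up to the error in (5). Finally $\kappa^T\mathcal E_0\kappa=y^T\mathcal Ry/N+1/(w+c)$, and Lemma 2 gives (5).

#### 4.3.3. Step 3: expansion of the statistic

Write $\Xi(h)=\{y^Th(A_0)y-\operatorname{tr}h(A_0)\}/N$. We show that
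$$\frac1N\sum_{a>k}\hat x_ay_a^2=\mu_1+\Xi(x)+o_P(N^{-1/2}+B),\qquad \mu_1=\sum_{j\notin J}\kappa_j^2t_j,\tag{6}$$
$$\frac1N\sum_{a>k}g_t(\hat x_a)y_a^2=\mu_2+\Xi(g_t)+o_P(B_*/\delta),\qquad \mu_2=\sum_{j\notin J}\kappa_j^2\frac{t_j(t_j+c)}{1-tt_j}.\tag{7}$$
The sums defining $\mu_1$ and $\mu_2$ include $j=-1,0$.

First let $h$ be affine, or let $h=g_t$ with $\lim t<1$. Choose $\varrho>1$ so close to one that no $t_j$ has its limit in $(1,\varrho]$. We also require $h$ to be analytic and uniformly bounded on and inside the ellipse $\zeta(\{|w|=\varrho\})$.

Integrate (5) against $-h(\zeta)\,d\zeta/(2\pi i)$ along this ellipse. The left side gives $N^{-1}\sum_{a>k}h(x_a)y_a^2+O_P(T_1/N)$. The fluctuation term gives $\Xi(h)$. Indices in $J$ contribute $O(B_J)$.

For $j\notin J$, the function $1/(t_j-w)$ is analytic outside the ellipse and equals $-\zeta^{-1}-t_j\zeta^{-2}+O(\zeta^{-3})$ at infinity. Its integrals for $h=1$, $x$ and $(\zeta_t-x)^{-1}$ are therefore $1$, $t_j$ and $(1/t-t_j)^{-1}$. By (3), its integral for $h=g_t$ is $t_j(t_j+c)/(1-tt_j)$. Replacing $x_a$ by $\hat x_a$ costs $O_P(1/N)$. This proves (6), and it proves (7) when $\lim t<1$.

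If $t\to1$, the same argument handles the affine part of $g_t$ in (3). For the pole, take the circle $|w-1/t|=\varepsilon\delta$, with $\varepsilon$ small. It stays at distance at least $\delta/C$ from all $t_j$, and it encloses no $t_j$ with $j\notin J$.

Integrate (5), with $d=\delta$, against $d\zeta/\{2\pi i(\zeta-\zeta_t)\}$. The left side is $N^{-1}\sum y_a^2/(x_a-\zeta_t)$, summed over the eigenvalues outside the contour. These include all $a>k$. The terms with $a\le k$ contribute $O_P(T_1/(N\delta^2))=o_P(B_*/\delta)$. The right side is
$$\sum_{j\notin J}\frac{\kappa_j^2}{t_j-1/t}+\Xi\big((x-\zeta_t)^{-1}\big)+O(B_J/\delta)+o_P(B_*/\delta).$$

To pass to $\hat x_a$, apply (5) at $w=1+(1+i)\delta$. It gives
$$\frac1N\sum_{a>k}\frac{y_a^2}{(\zeta_t-x_a)^2}\le\frac{C\operatorname{Im}S}{\delta^2}=O_P\Big(\frac1\delta+\frac B{\delta^3}\Big).$$
By Lemma 1 the replacement costs $O_P(1/N)$ times this quantity, which is $o_P(B_*/\delta)$. This proves (7).

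#### 4.3.4. Step 4: central limit theorem

The vector $y$ is standard normal and independent of $A_0$. By Lemma 4 and Lyapunov's theorem,
$$Z_n=\sqrt{N/2}\;\Xi(b_1x+b_2g_t)/b$$
converges in law to $N(0,1)$. Put $\mu=b_1\mu_1+b_2\mu_2$ and $\bar b=b_1+b_2/\delta$. Then (6) and (7) give
$$\hat v\,T_2=\sqrt{N/2}\,\mu/b+Z_n+o_P(1+\sqrt N\,B\bar b/b).\tag{8}$$

Under $H$ we have $B=0$, $\mu_1=-c\kappa_{-1}^2\le0$ and $\mu_2=0$. Also $T_1=O_P(1)$. This completes the proof of Theorem 1.

Under $K(\theta,\Delta)$, each spike outside $J$ satisfies $t\le t_j\le1+o(\delta)$. Hence
$$\mu_2\ge\frac{b_2-CB_J}{1-t^2},\qquad \mu_2\ge\frac{B-B_J}{2\delta}.$$
Put
$$e=\sum_{j\ge1}\kappa_j^2\{\min(1,t_j)-t\}+(R^2-\Delta)(t+c)\ge0 .$$
Since $\kappa_{-1}^2\le1-R^2$, we have $\mu_1+B_J\ge\Delta(t+c)-c+e$. Also $B\le2e+\Delta t^2\le2e+b_2$.

It follows that $\mu'=\mu+CB_J\bar b$ satisfies $\mu'\ge b^2+b_1e$ and $B\bar b\le4\mu'$. Since $B_J=o(B_*)$, we also have $B_J\bar b=o(b/\sqrt N+\mu')$. So (8) becomes
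$$\hat v\,T_2=(1+o_P(1))\sqrt{N/2}\,\mu'/b+Z_n+o_P(1),$$
where $\sqrt{N/2}\,\mu'/b\ge L$. The power is therefore at least $\pi_n-o(1)$.

Together with Section 4.2, this gives the lower bound in Theorem 2(a). The matching upper bound follows from Theorem 1 and Theorem 2(b), which we prove next.

### 4.4. Optimality below the threshold

In this subsection and the next we restrict to $\mu_X=0$ and $\beta_0=0$, and use the uncentred data with $N=n$. Replacing $n-1$ by $n$ preserves Assumption 2 and changes $\pi_n$ by $o(1)$.

We may assume that $L$ is bounded. Then
$$\Delta(t+c)\le c+CN^{-1/2},\qquad b_2\le C\sqrt{\delta/N}.\tag{9}$$
Fix a small $\varepsilon>0$, and put
$$\varepsilon_n=\varepsilon\delta t+N^{-1/2},\qquad \vartheta=\theta(1+\varepsilon_n),\qquad \tau=c\vartheta,$$
$$z=N+p+\sqrt{Np}\,\zeta_\tau=(1+\vartheta)(N+p/\vartheta).$$

#### 4.4.1. Step 1: a prior on the spike

For $\|u\|<1$, let $\mathbb P_u$ be the law of $X$ when $\Sigma_X=(I-uu^T)^{-1}$. This matrix has one spike $1+\theta_u$, where $\theta_u=\|u\|^2/(1-\|u\|^2)$. Let
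$$\mathcal U=\{u:\|u\|<1,\ \theta\le\theta_u\le\theta(1+2\varepsilon_n)\}.$$

For $u\in\mathcal U$ all $t_j$ are below one. At $w=1+\delta/3$, Lemma 2 then shows that $M$ and $M^{-1}+\Lambda=D+\mathcal E$ are negative definite with probability tending to one. This implies $A\prec\zeta(w)I$, so the spectrum of $A$ lies in $[-3,2+\delta^2/4]$. By interlacing, the conclusions of Lemma 4 at $\tau$ then hold for $A$ in place of $A_0$.

We can therefore choose sets $\mathcal G$ of matrices $X$ with $\inf_{\mathcal U}\mathbb P_u(\mathcal G)\to1$, on which this inclusion and these estimates hold uniformly. Give $(X,u)$ the joint density proportional to
$$1_{\mathcal G}(X)\exp\big(-\tfrac12\|X\|_F^2+\tfrac12\|X^Tu\|^2-\tfrac z2\|u\|^2\big).$$
Given $u\in\mathcal U$, the law of $X$ is $\mathbb P_u(\cdot\mid\mathcal G)$. Given $X$, the law of $u$ is $N(0,(zI-XX^T)^{-1})$.

Direct calculation gives
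$$G(zI-G)^{-1}=\vartheta\{I+(\tau+c)q_\tau(A)\}.\tag{10}$$
Hence, uniformly in $X\in\mathcal G$, the conditional mean of $z\|u\|^2$ is $p+N\vartheta+o(N\vartheta\delta)$. Its conditional variance is
$$2(p-N)+2\|I+G(zI-G)^{-1}\|_F^2\le Cp/\delta.$$
Write $\|u\|^2=(1+e')\vartheta/(1+\vartheta)$. Then
$$(1+\vartheta)e'=o(\delta\tau)+O_P\big((\tau+c)/\sqrt{N\delta}\big)=o_P(\varepsilon_n).$$
Since $\theta_u=\vartheta(1+e')/(1-\vartheta e')$, we have $u\in\mathcal U$ with probability tending to one.

#### 4.4.2. Step 2: the two mixtures

Define $\gamma^2$ by $\gamma^2/(1-\gamma^2)=(1+\varepsilon_n)\Delta/(1-\Delta)$. For the alternative take
$$\beta=\gamma u/\sqrt\vartheta,\qquad \sigma^2=1-\gamma^2.$$
These parameters lie in $K(\theta,\Delta)$ when $u\in\mathcal U$. By (10), given $X$, the response is exactly $N(0,C_1)$, where
$$C_1=I+\gamma^2(\tau+c)q_\tau(A).$$

For the null put $\rho=\min\{1-1/N,\ \gamma^2(1+\vartheta)\}$, and take
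$$\beta\sim N\Big(0,\frac\rho p\Big(I-\frac{uu^T}{\|u\|^2}\Big)\Big),\qquad \sigma^2=1-\rho.$$
Given $(X,u)$, the response is centred normal. Its covariance is
$$C_0=(1-\rho)I+\rho G/p=I+\rho c(A+cI),$$
minus a rank one matrix of norm $O_P(N(1+\theta)/p)=o_P(1)$. That matrix has a vanishing effect in total variation.

Thus the laws of $(X,y)$ with this common marginal for $X$, and with $y\mid X\sim N(0,C_0)$ or $N(0,C_1)$, are within $o(1)$ in total variation of mixtures over $H$ and over $K(\theta,\Delta)$, respectively.

#### 4.4.3. Step 3: the likelihood ratio

We have $C_1-C_0=b_1'(A+cI)+b_2'g_\tau(A)$, where
$$b_1'=\{\gamma^2(\tau+c)-c+c/N\}_+,\qquad b_2'=\gamma^2\tau(\tau+c).$$
By (9),
$$\sqrt N|b_1'-b_1|\le C\sqrt N\varepsilon_n\Delta(t+c)+o(1)=O(\varepsilon)+o(1).$$
Also $b_2'^2/(1-\tau^2)=(1+O(\varepsilon))\,b_2^2/(1-t^2)$. Consequently, uniformly on $\mathcal G$,
$$\|C_0-I\|\to0,\qquad \|C_1-C_0\|\to0,\qquad \tfrac12\|C_1-C_0\|_F^2\to L'^2$$
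along a subsequence, where $L'^2=\lim L^2+O(\varepsilon)$.

Diagonalizing shows that the log likelihood ratio converges to $N(-L'^2/2,L'^2)$ under the null and to $N(L'^2/2,L'^2)$ under the alternative. By the Neyman–Pearson lemma, the average power of $\psi$ is at most $\Phi(L'-z_{1-\alpha})+o(1)$. Letting $\varepsilon\to0$ proves Theorem 2(b) for $t<1$.

### 4.5. Optimality above the threshold

We may assume that $h=N\Delta(1-t^{-2})$ is bounded, so that $\Delta\le C/(N\delta)$. Let $U$ be uniform among $p\times k$ matrices with orthonormal columns, and let $\Sigma_X=I+\theta UU^T$. Let $\omega$ be independent of $(X,U)$ and uniform on the unit sphere of $\mathbb R^k$. Put
$$F_1=X^TU/\sqrt{1+\theta},\qquad f=F_1\omega,\qquad \gamma^2=\Delta/(1-\Delta).$$
With $\sigma=1$, we compare the null $y=\epsilon$ with the alternative $y=\gamma f+\epsilon$, which has $R^2=\Delta$.

Lemma 3 and polarization give
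$$F_1^T\Pi F_1=N(1-t^{-2})(I_k+o_P(1)).\tag{11}$$
Hence, with probability tending to one, $\Pi$ has rank $k$, $\Pi=VV^T$ and $x_k\ge2+\delta^2/C$.

#### 4.5.1. Step 1: the remaining components of $f$

Condition on $X$. Let $U_1,\dots,U_p\in\mathbb R^k$ be the rows of $U$ in an ordered eigenbasis of $XX^T$, and put $\ell_a=0$ for $a>N$. Since $\sum_a\|U_a\|^2=k$, the posterior density with respect to the uniform law is proportional to
$$\exp\Big(-\frac12\sum_a\varpi_a\|U_a\|^2\Big),\qquad \varpi_a=\frac{\theta}{1+\theta}(\ell_k-\ell_a).$$
This density is invariant under changing the sign of any row.

Put $Y=I_k-\sum_{a>k}U_aU_a^T$. Under the uniform law, $(U_a)_{a>k}$ has Lebesgue density proportional to $(\det Y)^{-1/2}$ on $\{Y\succ0\}$. The first $k$ rows form $OY^{1/2}$, with $O$ an independent uniform orthogonal matrix [19, Chapter 7]. Since $\varpi_a\le0$ for $a\le k$, integrating out $O$ gives a factor that is nondecreasing in $Y$.

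Fix $a>k$, the direction of $U_a$, and the other rows with index above $k$. The length $s=\|U_a\|$ then has density on some interval $(0,s_0)$ proportional to
$$s^{k-1}(1-s^2/s_0^2)^{-1/2}e^{-\varpi_as^2/2}$$
times a nonincreasing function. Omitting that function can only increase $Es^4$.

If $\varpi_as_0^2\le1$, then $s^4\le\varpi_a^{-2}$. Otherwise the integral of the displayed function is at least $\varpi_a^{-k/2}/C$. Splitting at $s_0/2$ bounds its integral against $s^4$ by $C\varpi_a^{-k/2-2}$. In both cases $E(\|U_a\|^4\mid X)\le C/\varpi_a^2$.

Now $v_a^Tf=\{\ell_a/(1+\theta)\}^{1/2}U_a^T\omega$, and $\ell_{k+1}\le2p$ with probability tending to one. Interlacing and Lemma 2 for $A_*$ give
$$\gamma^4\sum_{a>k}E\{(v_a^Tf)^4\mid X\}\le\frac{C\gamma^4}{t^2}\sum_{a>k}\frac1{(x_k-x_a)^2}=O_P\Big(\frac1{N\delta^3}\Big)=o_P(1).\tag{12}$$

#### 4.5.2. Step 2: reduction to $k$ coordinates

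Condition on $X$, on $\omega$, on the first $k$ rows of $U$, and on the other rows up to sign. Under the alternative, the $y_a$ with $a>k$ are then independent of each other and of $V^Ty$. Their laws are $\frac12N(\nu_a,1)+\frac12N(-\nu_a,1)$, where $\nu_a=\gamma|v_a^Tf|$.

Since $\log\cosh x\le x^2/2$, the Kullback–Leibler divergence of this law from $N(0,1)$ is at most $\nu_a^4/2$. By (12) and Pinsker's inequality, we may replace these coordinates by independent standard normals at a cost $o(1)$ in total variation.

By (11), $\gamma V^TF_1=\sqrt h\,O'+o_P(1)$, for an orthogonal matrix $O'$ that depends only on $(X,U)$. The vector $O'\omega$ is uniform and independent of $X$. Up to $o(1)$ in total variation, the problem is therefore to test $V^Ty\sim N(0,I_k)$ against $V^Ty\sim N(\sqrt h\,\omega',I_k)$, with $\omega'$ uniform. The other observations have the same law under both hypotheses and are independent of $V^Ty$.

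The likelihood ratio is increasing in $\|V^Ty\|$, so the Neyman–Pearson power is $\pi_n$. This completes the proof of Theorem 2. ∎

### 4.6. The GLRT

We return to $N=n-1$ and use the formula $T=\min\{\|Xa\|^2:a^Ty=\|y\|\}$.

*Proof of Theorem 3(a).* Rotate so that $y$ and $u_0$ are the first coordinate directions of their spaces, and write
$$X=\begin{pmatrix}x&g^T\\ \xi&Z\end{pmatrix}.$$
Given $y$, the four blocks are independent. Here $x\sim N(\kappa_0\|y\|,1-\kappa_0^2)$ and $g\sim N(0,(1-\kappa_0^2)I_{N-1})$, while $\xi$ and $Z$ are standard normal.

Put $\hat a=(Z^TZ)^{-1}Z^T\xi$ and $q=g^T(Z^TZ)^{-1}g$. The updating formula for least squares gives
$$T=\|\xi-Z\hat a\|^2+\frac{(x-g^T\hat a)^2}{1+q}.$$
Given $(g,Z)$, the first term is $\chi^2_{p-N}$ and is independent of the second. Given also $\|y\|$, the second term is the square of a $N(\rho\|y\|,1-\rho^2)$ variable, where $\rho=\kappa_0/\sqrt{1+q}$.

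The second term therefore has the law of the squared component along $y$ of $\rho y+\sqrt{1-\rho^2}\,y'$, with $y'$ an independent copy of $y$. This vector is standard normal in $\mathbb R^N$. Thus $T$ lies stochastically between $\chi^2_{p-N}$ and $\chi^2_p$. ∎

*Proof of Theorem 3(b) and (c).* Let $T'$ be the statistic computed from $P_2^TX$, with minimizer $a'$. Part (a) applies to $T'$ in dimension $p-r$. Let the columns of $O$ be an orthonormal basis of $y^\perp$. Put $F_1=(f_1,\dots,f_r)$ and $\xi=F_1^Ta'$. Minimizing over $a\in a'+y^\perp$ gives
$$T=T'+\xi^T\big\{\operatorname{diag}(\lambda_j^{-1})+F_1^TO(O^TG_2O)^{-1}O^TF_1\big\}^{-1}\xi .\tag{13}$$
Since $\|G_2/p-I\|=o_P(1)$, we have $\|a'\|\to1$ in probability.

Under $H$, $F_1$ is independent of $(G_2,y)$. Hence
$$T=T'+(1+o_P(1))\sum_{j\le r}\frac{Z_j^2}{\lambda_j^{-1}+N/p},$$
with independent standard normal $Z_j$. If $p=o(n^2)$, the sum is $O_P(p/N)=o_P(\sqrt p)$, and (a) gives the level. If $p/n^2\to\infty$ and $\lambda_1/\sqrt p\to\infty$, then $T'=p+O_P(\sqrt p)$, while the sum divided by $\sqrt p$ tends to infinity in probability. This proves (b).

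In (c), $y$ is independent of $G_2$, so $T'\sim\chi^2_{p-N}$. Also $f_1=\kappa_1y+\sqrt{1-\kappa_1^2}\,f'$, with $f'$ standard normal and independent of $(G_2,y)$. Therefore $\xi=\kappa_1\|y\|+O_P(1)$, and the term in braces in (13) is at least $(1-o_P(1))N/p$. It follows that
$$T\le p-N+O_P(\sqrt p+p/N+pR^2)=p-N+o_P(N).$$
The critical value is $p+o(N)$, so the power tends to zero. ∎
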